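\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{fact}{Fact}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\newcommand{\Tr}{\mathrm{Tr}}
\newcommand{\tr}{\mathrm{tr}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\id}{\mathrm{I}}
\newcommand{\idm}{\mathrm{id}}
\newcommand{\F}{\mathrm{F}}
\newcommand{\Pur}{\mathrm{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\val}{\operatorname{val}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\bra}[1]{\langle #1|}
\newcommand{\kket}[1]{|#1\rangle\!\rangle}
\newcommand{\bbra}[1]{\langle\!\langle #1|}
\newcommand{\dmax}[2]{\mathrm{D}_{\max}\!\left(#1\,\middle\|\,#2\right)}
\newcommand{\cl}{\mathrm{cl}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\step}[1]{\medskip\noindent{\bf #1}}

\begin{document}
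\title{A one-shot quantum Slepian-Wolf bound in terms of rank and spread}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We enlarge the one-shot achievable region of Anshu, Jain and Warsi for distributed quantum compression with side information. Suppose the two registers to be sent have max-relative entropy $k$ with the reference and the senders' side information, measured against an arbitrary joint state $\rho$. We show that at constant error $O(2^k(\log\rank\rho+\Delta+1))$ qubits per sender suffice, with no shared entanglement. Here $\Delta$ measures how far the marginals of $\rho$ are from being flat and of equal rank. For random sources of fixed rank this cost is bounded, while the earlier bounds grow with the local dimension. On a family of random sources of fixed rank and large local dimension, the new bound is optimal up to a factor $O(k^2)$, even with unlimited sender-receiver entanglement. Entanglement among all three parties is exponentially better on this family. With such entanglement we determine the one-shot region up to an additive constant for Haar-random sources of rank $D\le d^2/4$ on $\mathbb{C}^d\otimes\mathbb{C}^d$, without side information. For $D\ge d^{2/3}$ this also shows that the region of Anshu, Jain and Warsi is optimal, up to a constant, for those sources.
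\end{abstract}

\section{Introduction}

Slepian and Wolf \cite{SW} showed that two senders who do not communicate can compress correlated classical sources down to their joint entropy. The quantum problem is much less settled. Abeyesinghe, Devetak, Hayden and Winter \cite{ADHW} achieved the sum rate $\frac12(\mathrm S(M)+\mathrm S(N)+\mathrm S(MN))$ and proved a converse that is smaller by the squashed entanglement; see also \cite{AHS}. Horodecki, Oppenheim and Winter \cite{HOW} expressed the optimal assisted sum rate through a regularized quantity, the correlation that the senders can keep while becoming independent of the reference. Anshu, Jain and Warsi \cite{AJW} introduced the following one-shot version with side information.

\medskip
\noindent{\bf Task 1:} A pure state $\Psi$ is distributed among Alice ($AM$), Bob ($BN$), Charlie ($C$) and Reference ($R$). Alice sends $q_A$ qubits and Bob sends $q_B$ qubits to Charlie. Afterwards Charlie must hold $CMN$, and the state on $RABCMN$ must be within purified distance $\eps$ of $\Psi$.
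\medskip

The model of \cite{AJW} allows \emph{pairwise entanglement}: one state shared by Alice and Charlie, and an independent one shared by Bob and Charlie. We also consider \emph{tripartite entanglement}, an arbitrary state shared by all three. Whether this helps, and whether it leads to matching converses, was raised in \cite{HOW,AJW}.

The achievable region of \cite{AJW} compares the source with a product state $\Psi_{RAB}\otimes\sigma_M\otimes\omega_N$. It is obtained by reversing a protocol in which Charlie sends $M$ to Alice and $N$ to Bob. Cheng, Gao and Berta \cite{CGB} extended the underlying convex-split lemma to many parties, and Sen \cite{Sen} obtained a fully smooth version of the region. These refinements keep the product comparison state, so they pay for the entanglement between $M$ and $N$ even when $R$ is a single qubit.

\medskip
\noindent{\bf Our Results:} Theorem \ref{thm:main} allows any joint comparison state $\rho_{MN}$. If $k=\dmax{\Psi_{RABMN}}{\Psi_{RAB}\otimes\rho_{MN}}$, then Task 1 can be done with error $\eps$, without shared entanglement, and with
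$$q_A=q_B=O\!\left(\frac{2^k}{\eps^2}\big(\log\rank\rho+\Delta(\rho)+1\big)\right).$$
The spread $\Delta(\rho)$, defined in Section \ref{sec:prelim}, vanishes when the two marginals are flat and have equal rank. The local dimensions do not otherwise appear. For a Haar-random source of fixed rank $D$ on $\mathbb C^d\otimes\mathbb C^d$, the cost at constant error is $O(D^2\log D)$. Any protocol obtained by time reversal needs $q_A+q_B\ge\frac12\log d-O(1)$, so the gain is unbounded.

The new bound supplements the old region and does not contain it. It is useful only when $2^k$ is small compared with the local entropies. In particular it gives no new i.i.d.\ rates.

\medskip
\noindent{\bf Converse bounds:} We prove three converses at constant error.
\begin{itemize}
\item The factor $2^k$ is nearly optimal. For a family of random sources with $k\le\log D$, with $D$ fixed and $d\to\infty$, the cost under pairwise entanglement lies between $\Omega(D/\log D)$ and $O(D\log D)$ (Theorem \ref{thm:pairwise}). Tripartite entanglement reduces it to $O(\log D)$. Exponential advantages of entanglement between senders were known for problems with classical inputs \cite{GKRW,CBW}.
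\item Under pairwise entanglement, a term linear in the spread is needed for some sources (Proposition \ref{prop:spread}).
\item Theorem \ref{thm:tripartite} holds under tripartite entanglement, when $A,B,C$ are trivial and $|M|=|N|=d$. For Haar-random sources of rank $D\le d^2/4$ it determines the one-shot region up to a constant (Corollary \ref{cor:region}). If $D\ge d^{2/3}$, this is the region of \cite{AJW}, which is therefore optimal in its own model for these sources. The theorem also gives an i.i.d.\ strong converse that can exceed the squashed entanglement bound.
\end{itemize}

\noindent{\bf Techniques:} The convex-split method of Anshu, Devabathini and Jain \cite{ADJ} hides a register at a random position among dummy copies. To hide the pair $MN$ in this way, the senders would seem to need entangled dummies and a common random position. We show that they need neither. Using Petz-type maps \cite{Petz}, Alice grows a chain of dummies to the left of the source, and Bob grows one to the right. The result is a translation invariant matrix product state \cite{FNW} with the source as its only defect. Independent random lengths hide the defect, and Beigi's maximal correlation \cite{Beigi} controls the error.

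For the pairwise converse we reduce unlimited entanglement to bounded dimension by matching moments. We then pinch one sender's channel into flat blocks, which loses a factor proportional to the message length. Sampling Kraus operators, in the spirit of \cite{LW}, leaves only $O(d^2)$ parameters, too few to fit a random source. The tripartite converse treats one sender as a helper, as Hsieh and Watanabe do \cite{HsW}.

\subsection*{Organization}
Section \ref{sec:prelim} collects notation and known facts. Section \ref{sec:ach} contains the protocols, Section \ref{sec:random} applies them to random sources, and Section \ref{sec:conv} contains the converses. The new convex-split lemma is proved in Appendix \ref{app:chain}, and Theorem \ref{thm:pairwise} in Appendix \ref{app:pairwise}.

\section{Quantum information theory}\label{sec:prelim}

Spaces are finite dimensional and logarithms have base $2$. We write $\|\cdot\|$ for the operator norm, $\|\cdot\|_p$ for Schatten norms, $\pi$ for the maximally mixed state and $\Phi$ for the standard maximally entangled state. The Choi state of a map $\Lambda$ is $(\idm\otimes\Lambda)(\Phi)$. For a matrix $V$ let $\kket V=\sum_{ij}V_{ij}\ket i\ket j$, so that $(X\otimes Y^T)\kket V=\kket{XVY}$. We use the following quantities.
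\begin{enumerate}
\item {\bf Fidelity and purified distance:} $\F(\rho,\sigma)=\|\sqrt\rho\sqrt\sigma\|_1$ and $\Pur=\sqrt{1-\F^2}$. Fidelity is jointly concave. $\Pur$ is a metric that contracts under channels.
\item {\bf Max-relative entropy:} $\dmax\rho\sigma=\inf\{k:\rho\preceq2^k\sigma\}$.
\item {\bf Spread}, a variant of the notion in \cite{HaW}:
$$\Delta(\rho_{MN})=\log\big(\max\{\rank\rho_M,\rank\rho_N\}\cdot\max\{\|\rho_M\|,\|\rho_N\|\}\big).$$
\item {\bf Maximal correlation} \cite{Beigi}: $\mu(\sigma_{MN})$ is the maximum of $|\Tr\,\sigma(X^\dagger\otimes Y)|$ over $X,Y$ with $\Tr\,\sigma_MX=\Tr\,\sigma_NY=0$ and $\Tr\,\sigma_MX^\dagger X=\Tr\,\sigma_NY^\dagger Y=1$. It does not increase under local channels.
\end{enumerate}

\begin{fact}[Pinching]\label{f:pinch}
If $Y\succeq0$ and $P_1,\dots,P_n$ are projectors summing to $\id$, then $Y\preceq n\sum_iP_iYP_i$. Also, $Y_{QZ}\preceq|Q|\,\id_Q\otimes Y_Z$ for $Y_{QZ}\succeq0$.
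\end{fact}

In a protocol for Task 1 with trivial $A,B$, let $\Lambda_B$ be the channel from $N$ to Bob's message together with all or part of Charlie's share of the entanglement. That share is independent of the input. By Fact \ref{f:pinch}, there is a state $\theta$ with
\begin{equation}\label{eq:choi}
(\idm\otimes\Lambda_B)(\Phi)\preceq4^{q_B}\,\pi\otimes\theta .
\end{equation}
The same holds for Alice.

\begin{fact}[Convex split, \cite{ADJ}]\label{f:cs}
Let $\rho_{PQ}\preceq2^k\rho_P\otimes\sigma_Q$. Place $Q$ at a uniformly random position among $\ell-1$ copies of $\sigma$. The resulting state is within purified distance $\sqrt{2^k/\ell}$ of $\rho_P\otimes\sigma^{\otimes\ell}$.
\end{fact}

\begin{fact}[Quantum expanders, \cite{Hastings}]\label{f:exp}
There is a constant $t_0$ such that, in every dimension, some family of $t\le t_0$ unitaries satisfies $\|\frac1t\sum_zU_zXU_z^\dagger\|_2\le\frac12\|X\|_2$ for all traceless $X$.
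\end{fact}

\begin{fact}[\cite{AJW}, Theorems 2 and 3]\label{f:ajw}
Let $A,B$ be trivial and $\eps\in(0,1)$.
\begin{enumerate}
\item Task 1 can be done with pairwise entanglement and error $\eps$ if $2q_A$, $2q_B$ and $2(q_A+q_B)$ exceed, by a constant depending on $\eps$, the respective quantities $\dmax{\Psi_{RM}}{\Psi_R\otimes\pi}$, $\dmax{\Psi_{RN}}{\Psi_R\otimes\pi}$ and $\dmax{\Psi_{RMN}}{\Psi_R\otimes\pi\otimes\pi}$.
\item A protocol for the reverse task with pairwise entanglement and error $\eps$ satisfies $2(q_A+q_B)\ge\dmax{\Psi'_{RMN}}{\Psi_R\otimes\sigma_M\otimes\omega_N}$ for some states $\sigma,\omega,\Psi'$ with $\Pur(\Psi',\Psi)\le\eps$.
\end{enumerate}
\end{fact}

\begin{fact}[Concentration]\label{f:gauss}
Let $X=\sum_ig_iA_i$ be a matrix with at most $n$ rows and columns, where the $g_i$ are independent standard Gaussians. Put $s^2=\max\{\|\E X^\dagger X\|,\|\E XX^\dagger\|\}$ and $v^2=\sup_{\|Y\|_2\le1}\sum_i|\Tr A_iY|^2$.
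\begin{enumerate}
\item (Noncommutative Khintchine, \cite{Buchholz}) $\E\|X\|_p^p\le n\,p^{p/2}s^p$ for even $p$.
\item (\cite{BBH}, Corollary 2.2 and Lemma 2.5) $\E\|X\|=O(s+v\log^{3/2}n)$.
\item (L\'evy's lemma, see \cite{AS}) A $1$-Lipschitz function on the unit sphere of $\mathbb C^n$ exceeds its mean by $u$ with probability at most $2e^{-cnu^2}$, for a universal $c>0$.
\end{enumerate}
\end{fact}

\section{Achievable rate region with side information}\label{sec:ach}

Throughout this section $\hat R=RAB$.

\subsection*{Main result: a protocol without shared entanglement}

\begin{theorem}\label{thm:main}
Let $\Psi_{RAMBNC}$ be pure, $\eps\ge0$ and $\delta\in(0,1)$. Let $\Psi'_{\hat RMN}$ and $\rho_{MN}$ be states with $\Pur(\Psi'_{\hat RMN},\Psi_{\hat RMN})\le\eps$, and let $k=\dmax{\Psi'_{\hat RMN}}{\Psi'_{\hat R}\otimes\rho_{MN}}$ be finite. Then Task 1 can be done with error $2\eps+\delta$, with no shared entanglement, and with
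$$q_A=q_B\le c\,\frac{2^k}{\delta^2}\big(\log\rank\rho+\Delta(\rho)+1\big),$$
where $c$ is a universal constant.
\end{theorem}

The proof uses the following lemma, which is proved in Appendix \ref{app:chain}.

\begin{lemma}[Convex split along a chain]\label{lem:chain}
Let $\sigma_{MN}$ have invertible marginals, rank $t$ and maximal correlation $\mu<1$. For each integer $\ell\ge1$ there are channels $\mathcal A$ on $M$ and $\mathcal B$ on $N$, each with at most $\sum_{a<\ell}t^{2a}$ Kraus operators, such that the following holds. Whenever $\Psi'_{\hat RMN}\preceq2^k\Psi'_{\hat R}\otimes\sigma$,
$$\Pur^2\big((\mathcal A\otimes\mathcal B)(\Psi'),\ \Psi'_{\hat R}\otimes(\mathcal A\otimes\mathcal B)(\sigma)\big)\le\frac{4\cdot2^k}{\ell(1-\mu)}.$$
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:main}]
The proof has four steps. Put $d=\max\{\rank\rho_M,\rank\rho_N\}$ and $\Delta=\Delta(\rho)$. Enlarging a register if necessary, fix $d$-dimensional subspaces of $M$ and $N$ that contain the supports of $\rho_M$ and $\rho_N$. In Steps 1 and 2 we work in these subspaces.

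\step{1. A low-rank state with small maximal correlation:}
Let $\rho_M=\sum_{i=1}^d\alpha_i\ket i\bra i$. The integers $\lfloor d\alpha_i\rfloor+1$ have a sum between $d$ and $2d$. Adding one to some of them gives integers $n_i$ with $d\alpha_i<n_i\le2^\Delta+2$ and $\sum_in_i=2d$. Label a basis of $\mathbb C^{2d}$ by the pairs $(i,s)$ with $1\le s\le n_i$. The Kraus operators $\sum_{i:n_i\ge s}\ket i\bra{i,s}$, one for each $s$, define a channel from $\mathbb C^{2d}$ to $M$. It maps $\pi$ to an invertible state that dominates $\rho_M/2$. Define a channel to $N$ in the same way.

With the unitaries of Fact \ref{f:exp} in dimension $2d$, the state $\frac1{2dt}\sum_z\kket{U_z}\bbra{U_z}$ has maximally mixed marginals and maximal correlation at most $\frac12$. Apply the two channels to it and call the result $\omega$. Then
$$\omega_M\succeq\tfrac12\rho_M,\qquad\omega_N\succeq\tfrac12\rho_N,\qquad\mu(\omega)\le\tfrac12,\qquad\rank\omega\le t_0(2^\Delta+2)^2 .$$

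\step{2. The comparison state:}
Let $\sigma=\frac12(\rho+\omega)$. Its marginals are invertible, with $\omega_M\succeq\frac23\sigma_M$ and $\omega_N\succeq\frac23\sigma_N$. Take $X,Y$ attaining $\mu(\sigma)$, with the phase chosen so that $Z=X\otimes\id-\id\otimes Y$ satisfies $\Tr\,\sigma Z^\dagger Z=2-2\mu(\sigma)$. (If $d=1$, then $\mu(\sigma)=0$.) Write $\mathrm{Var}_\omega X=\min_{z\in\mathbb C}\Tr\,\omega_M(X-z)^\dagger(X-z)$. This is at least $\frac23$, and the same holds for $Y$. Therefore
$$2-2\mu(\sigma)\ge\tfrac12\Tr\,\omega Z^\dagger Z\ge\tfrac12(1-\mu(\omega))(\mathrm{Var}_\omega X+\mathrm{Var}_\omega Y)\ge\tfrac13 .$$
So $1-\mu(\sigma)\ge\frac16$. Also $\Psi'\preceq2^{k+1}\Psi'_{\hat R}\otimes\sigma$, and $\log\rank\sigma\le\log\rank\rho+2\Delta+O(1)$.

\step{3. The protocol:}
Take the channels of Lemma \ref{lem:chain} for $\sigma$ and $\ell=\lceil48\cdot2^k/\delta^2\rceil$. Extend each one to the full register with one more Kraus operator, the projector onto the complement of the chosen subspace. Alice applies a Stinespring isometry of $\mathcal A$, keeps the output $E_A$ and sends the environment to Charlie. Bob does the same with $\mathcal B$ and keeps $E_B$. Each message has $O(\ell(\log\rank\sigma+1))$ qubits, as claimed.

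\step{4. Analysis of the protocol:}
Let $\tau=(\mathcal A\otimes\mathcal B)(\sigma)$. Lemma \ref{lem:chain} and the triangle inequality show that the state on $\hat RE_AE_B$ is within $\eps+\delta+\eps$ of $\Psi_{\hat R}\otimes\tau$. The global state is pure, and Charlie holds all the other registers. One purification of $\Psi_{\hat R}\otimes\tau$ is $\Psi_{\hat RMNC}$ tensored with a purification of $\tau$. By Uhlmann's theorem, an isometry of Charlie reaches this state with error $2\eps+\delta$.
\end{proof}

\begin{corollary}
For every instance of Task 1 with $D=\rank\Psi_{MN}$ and every $\eps\in(0,1)$, error $\eps$ is achievable without shared entanglement using $O\big(D^2\eps^{-4}(\log D+\Delta(\Psi_{MN})+1)\big)$ qubits per sender.
\end{corollary}
\begin{proof}
Let $p_i$ be the squared Schmidt coefficients of $\Psi$ across the cut $\hat RC:MN$. Delete those below $\eps^2/(16D)$ and normalize. The resulting pure state $\Psi'$ is within $\eps/4$ of $\Psi$. Moreover $\dmax{\Psi'}{\Psi'_{\hat RC}\otimes\Psi_{MN}}=\log\sum_{\text{kept }i}1/p_i\le\log(16D^2/\eps^2)$. Trace out $C$ and apply Theorem \ref{thm:main} with $\rho=\Psi_{MN}$ and $\delta=\eps/2$.
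\end{proof}

\subsection*{Achievable rate region with tripartite entanglement}

For comparison we record a direct application of the method of \cite{ADJ}.

\begin{proposition}\label{prop:tri}
With the notation of Theorem \ref{thm:main} and with tripartite entanglement, error $2\eps+\delta$ is achievable with $q_A=q_B\le\frac k2+\log\frac1\delta+2$.
\end{proposition}
\begin{proof}
Let $\ell=\lceil2^k/\delta^2\rceil$. The senders share $\ell-1$ copies of $\rho$, purified by Charlie, and all three share $\ell^{-1/2}\sum_j\ket{jjj}$. Controlled on $j$, each sender moves the input into position $j$. Each sender then measures $j$ in the Fourier basis and sends the outcome by superdense coding. Charlie removes the resulting phase. The global state is now pure, and Charlie alone holds $j$. Fact \ref{f:cs} with $Q=MN$ applies, and we conclude as in Step 4 above.
\end{proof}

\section{Achievable rate region for random sources}\label{sec:random}

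Let $A,B$ be trivial, $|M|=|N|=d$ and $|R|=D$. Let $\Psi$ be a Haar-random pure state on $RMN$. Let $\Psi^\cl$ be the version in which Charlie holds a copy of the label of $R$:
$$\ket\Psi=\sum_{x=1}^D\ket x_R\kket{\psi_x}_{MN},\qquad\ket{\Psi^\cl}=\sum_{x=1}^D\ket x_R\ket x_C\kket{\psi_x}_{MN}.$$
For any state $\Psi$ of this form, define $\lambda(\Psi)=\big\|d\sum_x\psi_x\otimes\overline{\psi_x}-\Phi\big\|$. The next lemma is standard. The moment comparison in its proof follows \cite{Pisier}.

\begin{lemma}\label{lem:random}
There is a universal $\kappa$ such that, for $2\le D\le d^2/4$ and with probability tending to $1$ as $d\to\infty$,
$$\frac{\id}{\kappa D}\preceq\Psi_R\preceq\frac{\kappa\,\id}D,\qquad\|\Psi_M\|,\|\Psi_N\|\le\frac\kappa d,\qquad\lambda(\Psi)\le\frac\kappa{\sqrt D}.$$
\end{lemma}
\begin{proof}
Write $\psi_x=G_x/\sqrt Z$, where the $G_x$ are independent $d\times d$ standard complex Gaussian matrices. With high probability $Z=Dd^2(1+o(D^{-1/2}))$. The bounds on the marginals are the usual bounds on extreme singular values of Gaussian matrices \cite{AS}.

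Since $\E\,G_x\otimes\overline{G_x}=d\Phi$, it remains to show that $Y=\sum_x(G_x\otimes\overline{G_x}-d\Phi)$ has norm $O(d\sqrt D)$. Replace $d\Phi$ by an independent copy of $G_x\otimes\overline{G_x}$, use Jensen's inequality, and rotate each Gaussian pair by $45^\circ$. This gives $\E\|Y\|_{2p}^{2p}\le4^p\,\E\|\sum_xG_x\otimes H_x\|_{2p}^{2p}$, where the $H_x$ are independent copies of the $G_x$.

The last expectation equals $\sum_wm_w^2$, where $m_w=\E\,\Tr(G_{w_1}^\dagger G_{w_2}\cdots G_{w_{2p-1}}^\dagger G_{w_{2p}})$. Let $m_*=\E\|G_1\|_{2p}^{2p}$. Wick's formula gives $0\le m_w\le m_*$, and $\sum_wm_w=\E\|\sum_xG_x\|_{2p}^{2p}=D^pm_*$. So $\E\|Y\|^{2p}\le(4D)^pm_*^2$. For $p=d$ we have $m_*^{1/p}=O(d)$, and Markov's inequality finishes the proof.
\end{proof}

Fix the error $\eps\in(0,1)$ and assume the bounds of Lemma \ref{lem:random}. Constants in the rest of this section may depend on $\eps$.

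For $\Psi$, let $\rho$ be maximally mixed on the support of $\Psi_{MN}$, which gives $k=2\log D$. For $\Psi^\cl$, let $\rho=\frac1D\sum_x\kket{\psi_x}\bbra{\psi_x}/\|\psi_x\|_2^2$, which gives $k\le\log D$. In both cases $\rho$ has rank $D$ and $\rho\preceq\kappa\Psi_{MN}$, so $\Delta(\rho)=O(1)$. We obtain the following costs per sender.
\begin{center}
\begin{tabular}{l|cc}
& $\Psi$ & $\Psi^\cl$\\\hline
No entanglement (Theorem \ref{thm:main}) & $O(D^2\log D)$ & $O(D\log D)$\\
Tripartite entanglement (Proposition \ref{prop:tri}) & $\log D+O(1)$ & $\frac12\log D+O(1)$
\end{tabular}
\end{center}

Time reversal cannot give a bound independent of $d$. Indeed, suppose $\Pur(\Psi',\Psi)\le\eps$ and $\Psi'\preceq2^k\Psi_R\otimes\sigma_M\otimes\omega_N$. Then $1-\eps^2\le\bra\Psi\Psi'\ket\Psi\le2^k\|\Psi_M\|$. By Fact \ref{f:ajw}, every protocol for the reverse task with pairwise entanglement has $q_A+q_B\ge\frac12\log d-O(1)$.

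\section{Converse bounds}\label{sec:conv}

\subsection*{Pairwise entanglement}

\begin{theorem}\label{thm:pairwise}
For each $\eps\in(0,1)$ there is $c_\eps>0$ with the following property. Fix $D\ge2$ and $q$. With probability tending to $1$ as $d\to\infty$, every protocol for $\Psi$ or for $\Psi^\cl$ with pairwise entanglement, error $\eps$ and $q_A,q_B\le q$ satisfies
$$\min\{q_A,q_B\}+1\ge c_\eps\frac D{\log D}.$$
The dimension of the shared entanglement is unrestricted.
\end{theorem}

The proof is in Appendix \ref{app:pairwise}. Taking $q=D$ shows that the optimal value of $\max\{q_A,q_B\}+1$ for $\Psi^\cl$ lies between $\Omega(D/\log D)$ and $O(D\log D)$. So the factor $2^k$ in Theorem \ref{thm:main} cannot be replaced by $o(2^k/k^2)$, even if pairwise entanglement is allowed.

The next example shows that the spread term cannot be removed either. With $\rho=\Psi_{MN}$ it has $k=2$, rank $2$ and spread $\log\frac{d+1}2$.

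\begin{proposition}\label{prop:spread}
Let $\ket{v_0}=\ket{00}$, $\ket{v_1}=d^{-1/2}\sum_{i=1}^d\ket{ii}$ and $\ket\Psi=(\ket0_R\ket{v_0}+\ket1_R\ket{v_1})/\sqrt2$. A protocol with pairwise entanglement and error $\frac12$ has $q_A+q_B\ge\frac14\log d-\frac12$.
\end{proposition}
\begin{proof}
The squared output fidelity is at most $\frac12+\frac12\|(\Lambda_A\otimes\Lambda_B)(\ket{v_1}\bra{v_0})\|_1$, so this trace norm is at least $\frac12$. By (\ref{eq:choi}), $\Lambda_B(\ket i\bra j)=\theta^{1/2}J_{ij}\theta^{1/2}$ for a block matrix $0\preceq J\preceq4^{q_B}\id$. Hence
$$\sum_i\|\Lambda_B(\ket i\bra0)\|_1^2\le\sum_i\|J_{i0}\theta^{1/2}\|_2^2\le16^{q_B},$$
and likewise for Alice. By Cauchy--Schwarz, the trace norm above is at most $4^{q_A+q_B}/\sqrt d$.
\end{proof}

\subsection*{Tripartite entanglement}

\begin{theorem}\label{thm:tripartite}
Let $\Psi_{RMN}$ be any pure state with $|M|=|N|=d$, and let $\lambda=\lambda(\Psi)$. Every protocol for $\Psi^{\otimes n}$ with tripartite entanglement and output fidelity $F$ satisfies
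$$F^2\le\|\Psi_R\|^{n/2}\,2^{q_A}\sum_{j=0}^n\binom nj\lambda^{n-j}\min\{1,2^{q_B}d^{-j}\}.$$
The same holds with $q_A$ and $q_B$ exchanged.
\end{theorem}
\begin{proof}
Let $C'$ consist of Bob's message and Charlie's share of the entanglement, and let $Q_A$ be Alice's message. Let $\beta_{N'C'}$ be the Choi state of Bob's channel from $N^n$ to $C'$, and put $\omega=\beta_{C'}$. A tilde denotes conjugation by $\omega^{-1/4}$, taken on its support.

\step{1. Removing Alice's message:}
Let $\tau$ be the state on $R^nC'Q_A$ before decoding. Then $F^2=\Tr\,T\tau$, where $T$ is the image of $\Psi^{\otimes n}$ under the adjoint of the decoder. We have $0\preceq T\preceq\id$ and $\Tr_{R^n}T\preceq\|\Psi_R\|^n\id$. Put $\nu=\omega\otimes\pi_{Q_A}$. Then $\|\nu^{1/4}T\nu^{1/4}\|_2^2\le\Tr\,\nu T^2\le\|\Psi_R\|^n$. Fact \ref{f:pinch} gives $\|\tilde\tau\|_2^2\le|Q_A|\,\|\tilde\tau_{R^nC'}\|_2^2$. By Cauchy--Schwarz,
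$$F^2\le\|\Psi_R\|^{n/2}\,\|\nu^{-1/4}\tau\nu^{-1/4}\|_2\le\|\Psi_R\|^{n/2}\,2^{q_A}\,\|\tilde\tau_{R^nC'}\|_2 .$$

\step{2. Bounding Bob's contribution:}
Write $\tilde\beta=\sum_{ij}\ket i\bra j\otimes\tilde\beta_{ij}$. Define $\zeta$ on two copies of $N'$ by $\zeta_{ik,jl}=\Tr(\tilde\beta_{ij}\tilde\beta_{lk})$. Factoring $\tilde\beta_{ij}=b_ib_j^\dagger$ shows that $\zeta$ is the Gram matrix of the operators $b_k^\dagger b_i$. Its trace is $\Tr\,\omega=1$, so it is a state. By construction,
\begin{equation}\label{eq:zeta}
\Tr\,\zeta(X\otimes\overline X)=\|\Tr_{N'}(X\tilde\beta)\|_2^2\quad\text{for all }X.
\end{equation}
For $x\in[D]^n$ let $V_x=\bigotimes_i\sqrt d\,\psi_{x_i}$. The $(x,y)$ block of $\tau_{R^nC'}$ is $\Tr_{N'}(V_y^\dagger V_x\beta)$. So (\ref{eq:zeta}) gives
$$\|\tilde\tau_{R^nC'}\|_2=\Big\|\Big(d\sum_x\psi_x\otimes\overline{\psi_x}\Big)^{\otimes n}\zeta^{1/2}\Big\|_2\le\sum_{S\subseteq[n]}\lambda^{n-|S|}(\Tr\,\Phi_S\zeta)^{1/2}.$$
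Here $\Phi_S$ is $\Phi$ on the copies in $S$ and the identity on the others. Clearly $\Tr\,\Phi_S\zeta\le1$.

Let $\beta_S$ be the marginal of $\beta$ on $C'$ and the copies in $S$. Then (\ref{eq:zeta}) gives $\Tr\,\Phi_S\zeta=d^{-|S|}\Tr\,\tilde\beta_S^2$. By (\ref{eq:choi}),
$$\Tr\,\tilde\beta_S^2=\Tr\big(\beta_S\,\omega^{-1/2}\beta_S\,\omega^{-1/2}\big)\le4^{q_B}d^{-|S|}\,\Tr\big((\id\otimes\theta)\,\omega^{-1/2}\beta_S\,\omega^{-1/2}\big)\le4^{q_B}d^{-|S|}.$$
This proves the bound. Exchanging the senders transposes each $\psi_x$ and leaves $\lambda$ unchanged.
\end{proof}

\begin{corollary}\label{cor:region}
Fix $\eps\in(0,1)$. Let $\Psi$ be Haar-random with $2\le D\le d^2/4$, and put $r=\log D$ and $m=\log d$. With probability tending to $1$ as $d\to\infty$, the set of pairs achievable with tripartite entanglement and error $\eps$ equals
$$\{q_A,q_B\ge r\}\ \cup\ \{q_A,q_B\ge r/2,\ \ q_A+q_B\ge m+r/2\},$$
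up to an additive constant depending only on $\eps$. If $D\ge d^{2/3}$, then the second set alone is, up to such a constant, the achievable set under both pairwise and tripartite entanglement.
\end{corollary}
\begin{proof}
The first set is achievable by Proposition \ref{prop:tri}. By Lemma \ref{lem:random} and $\|\Psi_{RM}\|=\|\Psi_N\|$, the three quantities in Fact \ref{f:ajw}(1) are at most $r+O(1)$, $r+O(1)$ and $2m+r$. So the second set is achievable with pairwise entanglement.

Conversely, Theorem \ref{thm:tripartite} with $n=1$ gives
$$1-\eps^2\le O(2^{q_A-r})+O\big(2^{q_A-r/2}\min\{1,2^{q_B-m}\}\big).$$
Hence $q_A\ge r/2-O(1)$, and either $q_A\ge r-O(1)$ or $q_A+q_B\ge m+r/2-O(1)$. The same holds for Bob. Finally, if $r\ge2m/3$, the second set contains the first.
\end{proof}

\noindent{\bf The asymptotic and i.i.d. setting:} Keep the same source and put $s=r/(2m)$. Since $\min\{1,u\}\le u^s$, Theorem \ref{thm:tripartite} gives $F^2\le2^{q_A+sq_B}(O(1)/D)^n$. So the fidelity decays exponentially unless the rates satisfy $R_A+sR_B\ge r-O(1)$ and $R_B+sR_A\ge r-O(1)$. When $r^2\le m$, these force $R_A+R_B\ge2r-O(1)$, which Proposition \ref{prop:tri} matches with tripartite entanglement. The converse of \cite{ADHW,AHS} is at most $3r/2+O(1)$ here, because the squashed entanglement is at least $\mathrm S(N)-\mathrm S(MN)$ \cite{CW}.

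\subsection*{Conclusion}

For sources of small rank and spread, the one-shot cost of Task 1 does not grow with the entanglement between the senders' inputs. Without sender-sender entanglement, this saving requires a cost nearly exponential in $k$ in the worst case. Several gaps remain for the Haar-random source $\Psi$ under pairwise entanglement. For fixed $D$, our bounds $\Omega(D/\log D)$ and $O(D^2\log D)$ do not match. The proof of Theorem \ref{thm:pairwise} gives no explicit threshold for $d$, so the range between fixed $D$ and $D=d^{2/3}$ is open. The chain construction is also specific to two senders.

\appendix

\section{A convex-split lemma along a chain}\label{app:chain}

\begin{proof}[Proof of Lemma \ref{lem:chain}]
Write $\sigma=\sum_{x=1}^t\kket{V_x}\bbra{V_x}$, with purification $\ket\sigma=\sum_x\kket{V_x}\ket x_L$. Put
$$\alpha=\sum_xV_xV_x^\dagger,\qquad\beta=\sum_xV_x^\dagger V_x,\qquad W_y=\beta^{-1/2}V_y^\dagger\alpha^{-1/2}.$$

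\step{1. The channels:}
Direct multiplication gives
\begin{equation}\label{eq:iso}
\sum_{x,y}(V_xW_y)^\dagger(V_xW_y)=\id,\qquad\sum_{x,y}(W_yV_x)(W_yV_x)^\dagger=\id .
\end{equation}
So the maps $\kket Z\mapsto\kket{V_xW_yZ}$ are the Kraus operators of a channel $\mathcal A_0$ on $M$. The maps $\kket Z\mapsto\kket{ZW_yV_x}$ are the Kraus operators of a channel $\mathcal B_0$ on $N$. Define
$$\mathcal A=\frac1\ell\sum_{a=0}^{\ell-1}\mathcal A_0^a,\qquad\mathcal B=\frac1\ell\sum_{b=0}^{\ell-1}\mathcal B_0^b .$$
Applying the Stinespring isometries of $\mathcal A_0^a$ and $\mathcal B_0^b$ to $\ket\sigma$ gives
$$\ket{\tau_n}=\sum\kket{V_{x_1}W_{y_1}V_{x_2}\cdots W_{y_{n-1}}V_{x_n}}\ket{x_1y_1x_2\dots y_{n-1}x_n},\qquad n=a+b+1 .$$
This vector depends only on $a+b$. The original register $L$ is the one that holds $x_{a+1}$. For an operator $f$ on $L$, let $f_i$ denote $f$ acting on the register of $x_i$. Then $\|f_i\ket{\tau_n}\|=\|f\ket\sigma\|$.

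\step{2. Decay of correlations:}
Let $f,h$ act on $L$, with $\bra\sigma f\ket\sigma=\bra\sigma h\ket\sigma=0$. We claim that for $i<j$,
\begin{equation}\label{eq:decay}
|\bra{\tau_n}f_i^\dagger h_j\ket{\tau_n}|\le\mu^{2(j-i)-1}\,\|f\ket\sigma\|\,\|h\ket\sigma\| .
\end{equation}
Put $V^f_x=\sum_{x'}f_{xx'}V_{x'}$, $P=\sum_x(V_x^f)^\dagger V_x$ and $Q=\sum_xV_x^hV_x^\dagger$. Both $P$ and $Q$ are traceless. The block columns $(V_x\beta^{-1/2})_x$ and $(V_x^\dagger\alpha^{-1/2})_x$ are isometries. Hence
$$\|P\beta^{-1/2}\|_2\le\|f\ket\sigma\|,\qquad\|Q\alpha^{-1/2}\|_2\le\|h\ket\sigma\|.$$
Define the trace-preserving maps
$$\mathcal S(Z)=\sum_yV_y^\dagger\alpha^{-1/2}Z\alpha^{-1/2}V_y,\qquad\mathcal T(Z)=\sum_xV_x\beta^{-1/2}Z\beta^{-1/2}V_x^\dagger .$$
Summing over the labels to the left of $x_i$ and to the right of $x_j$ by (\ref{eq:iso}) yields
$$\bra{\tau_n}f_i^\dagger h_j\ket{\tau_n}=\Tr\big[P\beta^{-1/2}\cdot\mathcal S(\mathcal T\mathcal S)^{j-i-1}(Q)\,\beta^{-1/2}\big].$$
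In matrix form, the definition of $\mu$ says that
$$\Big|\sum_x\Tr(V_x^\dagger X^\dagger V_xY)\Big|\le\mu\,\|\alpha^{1/2}X^\dagger\|_2\,\|\beta^{1/2}Y\|_2$$
whenever $\Tr\,\alpha X=0$ or $\Tr\,\beta Y=0$. Let $Z$ be traceless. Taking $X^\dagger=\alpha^{-1/2}Z\alpha^{-1/2}$ and optimizing over $Y$ gives $\|\mathcal S(Z)\beta^{-1/2}\|_2\le\mu\|Z\alpha^{-1/2}\|_2$. Taking $Y=\beta^{-1/2}Z\beta^{-1/2}$ and optimizing over $X$ gives $\|\mathcal T(Z)\alpha^{-1/2}\|_2\le\mu\|Z\beta^{-1/2}\|_2$. Cauchy--Schwarz now proves (\ref{eq:decay}).

\step{3. The source as a defect:}
Let $\ket\phi_{\hat RR'}$ be a purification of $\Psi'_{\hat R}$ with $\phi_{R'}$ invertible. Since $\Psi'\preceq2^k\Psi'_{\hat R}\otimes\sigma$, there is an operator $0\preceq G\preceq2^k\id$ on $R'L$ with
$$\Psi'=\Tr_{R'L}\big[G(\ket\phi\bra\phi\otimes\ket\sigma\bra\sigma)\big].$$
Comparing marginals on $\hat R$ shows that $\bra\sigma G\ket\sigma=\id_{R'}$. Let $G_i$ denote $G$ acting on $R'$ and the register of $x_i$. The Stinespring isometries commute with $G$. So $(\mathcal A_0^a\otimes\mathcal B_0^b)(\Psi')$ is the marginal on $\hat RMN$ of $G_{a+1}^{1/2}\ket\phi\ket{\tau_n}$.

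Choose $a,b$ independently and uniformly, and condition on $n=a+b+1$. Then $a+1$ is uniform on an interval of some length $w_n$, and $\Pr(n)=w_n/\ell^2$. Let $\overline G$ be the average of $G_i$ over this interval. The conditional output is purified by the unit vector $\overline G^{1/2}\ket\phi\ket{\tau_n}$. We have $\sqrt u\ge1+\frac12(u-1)-\frac12(u-1)^2$ for $u\ge0$. So the fidelity of the conditional output with $\Psi'_{\hat R}\otimes(\tau_n)_{MN}$ is at least $1-\frac12v_n$, where
$$v_n=\|(\overline G-\id)\ket\phi\ket{\tau_n}\|^2 .$$

\step{4. The variance:}
Expand $(G-\id)(\ket\phi\otimes\id_L)=\sum_u\ket u\otimes f^u$ in an orthonormal basis $\{\ket u\}$ of $\hat RR'$. Each $f^u$ has mean zero in $\ket\sigma$, and $\sum_u\|f^u\ket\sigma\|^2\le\bra{\phi,\sigma}G^2\ket{\phi,\sigma}\le2^k$. By (\ref{eq:decay}),
$$v_n\le\frac{2^k}{w_n}\Big(1+2\sum_{h\ge1}\mu^{2h-1}\Big)\le\frac{2\cdot2^k}{w_n(1-\mu)} .$$
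There are $2\ell-1$ values of $n$, so $\E[1/w_n]\le2/\ell$. The average of $(\tau_n)_{MN}$ is $(\mathcal A\otimes\mathcal B)(\sigma)$. Joint concavity of fidelity gives $\Pur^2\le2(1-\F)\le\E\,v_n\le4\cdot2^k/(\ell(1-\mu))$.
\end{proof}

\section{Analysis of protocols with pairwise entanglement}\label{app:pairwise}

We prove Theorem \ref{thm:pairwise}. Fix $D,\eps,q$, and assume the bounds of Lemma \ref{lem:random}.

An \emph{operation} is a completely positive map that does not increase the trace. A \emph{test} is an operator $T\succeq0$ on $RC_AC_B$ with $\bra xT\ket x\preceq\id/D$ for all $x$. A test satisfies $\Tr_RT\preceq\id$ and, by Fact \ref{f:pinch}, $T\preceq\id$. For completely positive maps $\Lambda_A:M\to C_A$ and $\Lambda_B:N\to C_B$ with Stinespring operators $U_A,U_B$, define
$$\val(\Lambda_A,\Lambda_B,T)=\Tr\,T(\Lambda_A\otimes\Lambda_B)(\Psi)=\|T^{1/2}(U_A\otimes U_B)\ket\Psi\|^2 .$$
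If one Stinespring operator is a contraction, then changing the other from $U$ to $U'$ changes $\sqrt{\val}$ by at most
\begin{equation}\label{eq:pert}
\sqrt{\kappa/d}\;\|U-U'\|_2 .
\end{equation}
Steps 1--3 turn a protocol into a triple of constant value with outputs of bounded dimension. Steps 4--5 bound the value of all such triples.

\step{1. A protocol has constant value:}
Let $C_A$ be Alice's message together with Charlie's share of their entanglement, and define $C_B$ likewise. Because the entanglement is pairwise, Charlie receives the output of a product channel $\Lambda_A\otimes\Lambda_B$. Let $W$ be an isometric extension of his decoder, and put $p_x=\|\psi_x\|_2^2\le\kappa/D$. Define contractions $W_x=p_x^{-1/2}\bbra{\psi_x}W$ for the source $\Psi$, and $W_x=p_x^{-1/2}\bra x_C\bbra{\psi_x}W\ket x_C$ for the source $\Psi^\cl$. In both cases the squared output fidelity is $\|\sum_x\sqrt{p_x}\,W_x(U_A\otimes U_B)\kket{\psi_x}\|^2$. Hence
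$$T=\kappa^{-1}\sum_{x,y}\sqrt{p_xp_y}\,\ket x\bra y\otimes W_x^\dagger W_y$$
is a test of value at least $(1-\eps^2)/\kappa$.

\step{2. Passing to bounded densities:}
Consider an operation whose output lies in a finite-dimensional $*$-algebra $\cC$ with a faithful tracial state $\tau$. Call it \emph{$K$-bounded} if
$$\Lambda^\dagger(s)^T=(\idm\otimes\tau)[J(\id\otimes s)]\quad\text{for some }J\in M_d\otimes\cC\text{ with }0\preceq J\preceq K\id .$$
We show that $\Lambda_B$ may be taken $K_B$-bounded, with $K_B=O_\eps(4^{q_B})$.

Let $\rho\preceq4^{q_B}\pi\otimes\theta$ be its Choi state, as in (\ref{eq:choi}), and restrict $C_B$ to the support of $\theta$. Write $\rho=\sum_e\rho_e$, where $\rho_e$ is the spectral part with eigenvalues in $(2^{-e-1}/d,\,2^{-e}/d]$. For a parameter $\Gamma$, let $\Pi_e$ project onto the eigenspaces of $\theta$ with eigenvalue at least $2^{-e}/\Gamma$. Since $\rho(\pi\otimes\theta)^{-1}\rho\preceq4^{q_B}\rho$,
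$$4^{q_B}\ge d\sum_e\Tr(\rho_e^2\theta^{-1})\ge\frac\Gamma2\sum_e\Tr\,\rho_e(\id-\Pi_e).$$
There are orthogonal projectors $Q_e$ on the environment of $U_B$ that select the parts $\rho_e$. Put $U'=\sum_e(\Pi_e\otimes Q_e)U_B$. Then $\|U_B-U'\|_2^2\le2d\,4^{q_B}/\Gamma$. By (\ref{eq:pert}), some $\Gamma=O_\eps(4^{q_B})$ makes the loss in $\sqrt{\val}$ as small a constant as we like.

Now include $e$ in the output; the test may ignore it. The new operation has Choi operator $\bigoplus_e\Pi_e\rho_e\Pi_e$ and output algebra $\cC=\bigoplus_e\mathcal L(\operatorname{range}\Pi_e)$. Take $\tau(\bigoplus_es_e)=Z^{-1}\sum_e2^{-e}\Tr\,s_e$, where $Z=\sum_e2^{-e}\rank\Pi_e$. Summing a geometric series for each eigenvalue of $\theta$ gives $Z\le2\Gamma$. The density is $J=\bigoplus_eZ2^ed\,\Pi_e\rho_e\Pi_e\preceq2\Gamma\id$, so we may take $K_B=2\Gamma$.

Do the same for Alice. The value remains at least $v_0=(1-\eps^2)/(2\kappa)$. Let $K=O_\eps(4^q)$ be an upper bound on $K_A$ and $K_B$.

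\step{3. Bounding the output dimension:}
We first prove a transfer statement.

\begin{lemma}\label{lem:transfer}
For all $L,K$ and $\eta>0$ there is $c_0$ with the following property. Let $s=(s_1,\dots,s_L)$ be contractions in $(\cC,\tau)$. Then there are contractions $s'=(s'_1,\dots,s'_L)$ in $M_c$, with $c\le c_0$, such that for every $d$, every $K'\le K$ and every $K'$-bounded operation $\Lambda$ from $M_d$ to $\cC$, some $K'$-bounded operation $\Lambda'$ from $M_d$ to $M_c$ satisfies
$$\|\Lambda^\dagger(w(s))-\Lambda'^\dagger(w(s'))\|_2^2\le\eta d$$
for all words $w$ of length at most $L$ in the letters and their adjoints.
\end{lemma}
\begin{proof}
Write $\tr$ for the normalized trace on $M_c$. Put $A_w=(\idm\otimes\tau)[J(\id\otimes w(s))]$, and define $A'_w$ from $J'$ and $s'$ in the same way. The empty word is included. For contractions $Y_w\in M_d$, let $H(Y,s)$ be the Hermitian part of $\sum_wY_w\otimes w(s)$. The minimax theorem gives
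$$\min_{0\preceq J'\preceq K'\id}\sum_w\|A_w-A'_w\|_1\le K'\max_Y\big[(\Tr\otimes\tau)H(Y,s)_+-(\Tr\otimes\tr)H(Y,s')_+\big].$$
The norm of $H$ is bounded in terms of $L$. Approximate $u\mapsto u_+$ uniformly by a polynomial on this range. For any $\eta'>0$, the right side is then at most $\eta'd$, provided that the $*$-moments of $s$ and $s'$ are close enough up to some fixed degree. The degree and the required accuracy depend only on $L,K,\eta'$.

These moment vectors lie in a bounded subset of a finite-dimensional space. Tuples in full matrix algebras are dense among them, since the weights of $\tau$ can be approximated by rationals. A finite net of such tuples supplies $s'$ and $c_0$.

It remains to ensure that the trace does not increase. Since $A_\emptyset\preceq\id$, the operator $N_0=\max(A'_\emptyset,1)^{-1/2}$ satisfies $\|\id-N_0\|_1\le\eta'd$. Replacing $J'$ by $(N_0\otimes\id)J'(N_0\otimes\id)$ gives a $K'$-bounded operation, and changes each $A'_w$ by at most $2K\eta'd$ in trace norm. All these matrices have operator norm at most $K$, so the claim follows for small $\eta'$.
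\end{proof}

Next we replace the test by one of bounded complexity. Let $\mathrm t=\Tr_R\otimes\tau_A\otimes\tau_B$, and let $\omega=\sum_{x,y}\ket x\bra y\otimes\omega_{xy}$ be the density of $(\Lambda_A\otimes\Lambda_B)(\Psi)$ with respect to $\mathrm t$. Explicitly, $\omega_{xy}=\bbra{\overline{\psi_x}}J_A\otimes J_B\kket{\overline{\psi_y}}$, so $\|\omega_{xy}\|\le K^2$.

Take a singular value decomposition $\omega_{xy}=\sum_i\gamma_i\,s_i\otimes t_i$, with $(s_i)$ orthonormal in $L^2(\tau_A)$ and $(t_i)$ orthonormal in $L^2(\tau_B)$. Pairing $\omega_{xy}$ with $t_i$ or $s_i$ shows that $\|s_i\|,\|t_i\|\le K^2/\gamma_i$. Moreover,
$$\gamma_i=\bbra{\psi_y}\Lambda_A^\dagger(s_i^\dagger)\otimes\Lambda_B^\dagger(t_i^\dagger)\kket{\psi_x}\le\frac\kappa d\,\|\Lambda_A^\dagger(s_i^\dagger)\|_2\,\|\Lambda_B^\dagger(t_i^\dagger)\|_2 .$$
Bessel's inequality gives $\sum_i\|\Lambda_A^\dagger(s_i^\dagger)\|_2^2\le(\Tr\otimes\tau_A)J_A^2\le K^2d$, and likewise for Bob. So $\sum_i\gamma_i\le\kappa K^2$.

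Keep only the terms with $\gamma_i>\eta$. There are at most $\kappa K^2/\eta$ of them in each block, and the squared $L^2$ error in each block is at most $\kappa K^2\eta$. Let $\hat\omega$ be the Hermitian part of the truncated matrix. Define
$$S=\eta\,\id+\sum_x\ket x\bra x\,\hat\omega_+\,\ket x\bra x,\qquad\hat T=\frac1DS^{-1/2}\,\hat\omega_+\,S^{-1/2}.$$
Then $\hat T$ is a test. Taking the positive part is the $L^2$ projection onto the positive cone, so $\hat\omega_+\to\omega$ in $L^1(\mathrm t)$ as $\eta\to0$, at a rate depending only on $D$ and $K$. The Cauchy--Schwarz argument of Barnum and Knill \cite{BK} gives
$$\mathrm t(T\hat\omega_+)^2\le\mathrm t(ST)\cdot D\,\mathrm t(\hat T\hat\omega_+)\le\mathrm t(S)\,\mathrm t(\hat T\hat\omega_+).$$
The last inequality holds because $S$ is block diagonal and $T$ is a test. Since $\mathrm t(S)\le1+o(1)$ as $\eta\to0$, we can fix $\eta=\eta(D,K,\eps)$ so that $\hat T$ has value at least $\frac34v_0^2$.

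Rescale the retained $s_i$ and $t_i$ to contractions, and collect them into tuples $s$ and $t$. The formula above defines a test $\hat T(s',t')$ for \emph{any} tuples of contractions. By Weierstrass approximation, it is uniformly close in norm to a polynomial $\sum_{w,w'}E_{ww'}\otimes w(s')\otimes w'(t')$ with $E_{ww'}\in M_D$. The lengths of the tuples, the degree and the coefficients are bounded in terms of $D,K,\eps$ and the accuracy.

The value of this polynomial depends on the operations only through the matrices $\Lambda_A^\dagger(w(s))$ and $\Lambda_B^\dagger(w'(t))$. It is continuous in these matrices for the norm $d^{-1/2}\|\cdot\|_2$, uniformly in $d$, because $\|\Psi_M\|,\|\Psi_N\|\le\kappa/d$. Apply Lemma \ref{lem:transfer} on each side. We obtain a test, again called $T$, and operations into $M_{c_A}$ and $M_{c_B}$, such that
\begin{equation}\label{eq:low}
\val(\Lambda_A,\Lambda_B,T)\ge v_0^2/2,\qquad\Lambda_B\text{ is }K_B\text{-bounded},\qquad c_A,c_B\le c_0(D,q,\eps).
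\end{equation}

\step{4. A union bound for a sender with few parameters:}
Fix $c_A,c_B\le c_0$ and a decomposition of $\mathbb C^{c_B}$ into coordinate blocks $H_b$, $0\le b\le\lceil\log K\rceil$. Put $k_b=\lceil2^bd/c_B\rceil$, and suppose that $H=\bigoplus_bH_b\otimes\mathbb C^{k_b}$ has dimension at most $4d$. We regard $H$ as a subspace of $\mathbb C^{c_B}\otimes\bigoplus_b\mathbb C^{k_b}$. An operator $U:N\to H$ defines a completely positive map $\Lambda_U$ into $M_{c_B}$ by tracing out the second factor. Put
$$f(\Psi,U,T)=\sup_{\Lambda_A}\sqrt{\val(\Lambda_A,\Lambda_U,T)},$$
where $\Lambda_A$ ranges over all operations into $M_{c_A}$. This is a seminorm in $\Psi$ and in $U$, and it is at most $\|U\ket\Psi\|$. We claim that there is a universal $c_1$ such that, with probability tending to $1$,
\begin{equation}\label{eq:union}
f(\Psi,U,T)\le c_1\|U\|/\sqrt D\qquad\text{for all }U,\ T\text{ and all these decompositions.}
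\end{equation}

First fix $T$ and a contraction $U$. The operator $Y=(\idm\otimes\Lambda_U^\dagger)(T)$ on $RC_AN$ satisfies $0\preceq Y\preceq\id$ and $\Tr_RY\preceq\id$. Let $X_\Psi=Y^{1/2}(\id_{C_A}\otimes\sum_x\ket x\otimes\psi_x^T)$. If $F_i$ are Kraus operators of $\Lambda_A$, the value equals $\sum_i\|X_\Psi\kket{F_i}\|^2$. Since $\sum_i\|F_i\|_2^2\le d$, we get $f\le\sqrt d\,\|X_\Psi\|$.

Replace each $\psi_x$ by a standard Gaussian matrix $G_x$, and call the resulting matrix $X$. Then
$$\E X^\dagger X=(\Tr_{RN}Y)\otimes\id\preceq d\,\id,\qquad\E XX^\dagger=d\,Y\preceq d\,\id,\qquad v^2\le c_A .$$
Fact \ref{f:gauss}(2) gives $\E\|X\|=O(\sqrt d)$, with a universal constant once $d$ is large. The norm of the Gaussian vector $(G_x)_x$ is independent of its direction and has mean $\Theta(d\sqrt D)$. Therefore $\E f=O(D^{-1/2})$. By Fact \ref{f:gauss}(3), $f\le\E f+uD^{-1/2}$ except with probability $2e^{-cu^2d^2}$.

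The contractions $U$ have a $\frac12$-net of size $5^{8d^2}$ in operator norm. The supremum of a seminorm over all contractions is at most twice its maximum over this net. The tests have a $\frac1D$-net whose size is independent of $d$, and passing to it changes $f^2$ by at most $1/D$. The number of decompositions is also bounded independently of $d$. A union bound, with $u$ a large universal constant, proves (\ref{eq:union}).

\step{5. Pinching and sampling Bob's operation:}
Return to (\ref{eq:low}). The operator $c_B\Lambda_B(\pi)$ has eigenvalues at most $K_B$. Let $H_0$ be its spectral subspace for $[0,1]$, and let $H_b$ be the one for $(2^{b-1},2^b]$ when $b\ge1$. After a change of basis these are coordinate blocks. At most $\log K_B+2$ of them are nonzero. For $d\ge c_0$,
$$\dim H=\sum_bk_b\dim H_b\le c_B+d\sum_b\frac{2^b\dim H_b}{c_B}\le4d .$$
Let $\Lambda_B^\circ$ be $\Lambda_B$ followed by the pinching onto these blocks. By Fact \ref{f:pinch},
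\begin{equation}\label{eq:pinched}
v_0^2/2\le(\log K_B+2)\,\val(\Lambda_A,\Lambda_B^\circ,T).
\end{equation}

Let $F_{b,i}:N\to H_b$ be Kraus operators of $\Lambda_B^\circ$. With independent standard complex Gaussians $g_{bji}$, define $U:N\to H$ by
$$U=\bigoplus_b\ k_b^{-1/2}\sum_{j=1}^{k_b}\sum_ig_{bji}\,F_{b,i}\otimes\ket j .$$
Then $\E\Lambda_U=\Lambda_B^\circ$ and $\E U^\dagger U\preceq\id$. Also $\E UU^\dagger\preceq\id$, because the block of $\Lambda_B(\id)$ on $H_b$ has norm at most $2^bd/c_B\le k_b$.

Let $p=2\lceil\log D\rceil$. Split the singular value decomposition as $U=U_1+U_2$, where $U_2$ contains the singular values above $2\sqrt p$. By Fact \ref{f:gauss}(1),
$$\E\|U_2\|_2^2\le(2\sqrt p)^{2-p}\cdot4d\,p^{p/2}\le16dp/D^2 .$$
Apply (\ref{eq:union}) to $U_1$, and the bound $f(\Psi,U_2,T)^2\le\frac\kappa d\|U_2\|_2^2$ to $U_2$. This gives
$$\val(\Lambda_A,\Lambda_B^\circ,T)\le\E f(\Psi,U,T)^2\le\frac{8c_1^2p}D+\frac{32\kappa p}{D^2}=O\!\left(\frac{\log D}D\right).$$
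Since $\log K_B=2q_B+O_\eps(1)$, inequality (\ref{eq:pinched}) yields $q_B+1\ge c_\eps D/\log D$. The distribution of the source is symmetric in $M$ and $N$, so the same bound holds for $q_A$. This proves Theorem \ref{thm:pairwise}. \hfill$\square$

\end{document}
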